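\documentclass[reqno,letterpaper,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\lo}{\partial^0}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\MV}{MV}

\title{On Balanced $\ell_0$ Isoperimetry and the Parallel Volume\\ of Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
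For a convex body $K\subset\R^n$, let $\psi_K(k)$ be the smallest fraction of its volume that can lie outside two subsets, each holding at least a quarter of the volume, whose points differ in at least $k$ coordinates. We show that for every convex body in a random orthonormal basis this profile is determined, up to a logarithmic rescaling of $k$, by the volumes of the Euclidean neighborhoods of $K$. Scale $K$ so that its covariance matrix has norm one, let $\kappa^2$ be the condition number of that matrix, put $L=1+\log(n\kappa)$, and define $r_K(q)$ by $\vol(K+r_K(q)B_2^n)=e^q\vol(K)$. Then, for all $k\ge2$, we have $\psi_K(k)\ge\min\{1,r_K(ck/L^2)\}$ in every orthonormal basis, and $\psi_K(k)\le r_K(CkL)$ in a random one with probability at least $1-1/n$. In particular, up to this rescaling, a random basis is the worst basis for every convex body.
\end{abstract}

\section{Introduction}

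Coordinate Hit-and-Run samples from a convex body $K\subset\R^n$ by repeatedly resampling one coordinate of the current point. Its first polynomial mixing bounds are due to Laddha and Vempala \cite{LV} and Narayanan and Srivastava \cite{NS}, and from a cold start to Narayanan, Rajaraman and Srivastava \cite{NRS}. The walk cannot step between two \emph{axis-disjoint} sets, that is, sets whose points always differ in at least two coordinates. This leads to the $\ell_0$ isoperimetric coefficient $\psi_K$, the infimum of $\vol(K\setminus(S_1\cup S_2))/\min\{\vol(S_1),\vol(S_2)\}$ over axis-disjoint $S_1,S_2\subseteq K$.

Using a theorem of Harper \cite{Harper}, Fernandez \cite{F23} found the order of this coefficient for one body:
\begin{quote}
An axis-aligned cube has coefficient $\Theta(n^{-1/2})$, and every measurable set of positive finite volume has coefficient $O(n^{-1/2})$.
\end{quote}
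For general convex bodies he later proved the following \cite{F26}:
\begin{quote}
If $x_0+rQ\subseteq K\subseteq y_0+RQ$ for an unconditional convex body $Q$, then $\psi_K\ge cr/(n^2R)$. When $R\ge Cr$, some such $K$ has axis-disjoint subsets of constant relative volume that miss only an $O(r/(nR))$ fraction of $K$.
\end{quote}
Kook and Vempala \cite{KV} bypassed isoperimetry, and bounded the spectral gap of the walk in terms of the inradius and the Poincar\'e constant.

These are worst-case results about a single coordinate move. They leave open which feature of a given body governs its $\ell_0$ isoperimetry, and what happens at larger $\ell_0$ distances. We answer both questions for sets of constant relative volume, when the coordinate axes are in general position with respect to the body. We need two definitions.

\begin{definition}
Two sets are \emph{$k$-separated} if every point of one differs from every point of the other in at least $k$ coordinates. Let $\mu$ be the uniform probability measure on a convex body $K$. The \emph{balanced $\ell_0$ profile} of $K$ is
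\[
\psi_K(k):=\inf\big\{\mu(K\setminus(S_1\cup S_2)) : S_1,S_2\subseteq K\text{ Borel and $k$-separated},\ \mu(S_1),\mu(S_2)\ge\tfrac14\big\},
\]
with $\psi_K(k):=1$ if there is no such pair. We write $\sep(K)$ for the largest $k$ for which there is one.
\end{definition}

Thus $\psi_K(2)$ is, within a constant factor, the coefficient $\psi_K$ restricted to balanced pairs.

\begin{definition}
Let $\tau^2$ and $\tau^2/\kappa^2$ be the largest and smallest eigenvalues of the covariance matrix of $\mu$, and let $L:=1+\log(n\kappa)$. Let $B$ be the Euclidean unit ball. For $q\ge0$ define $r_K(q)\ge 0$ by
\[
\vol\big(K+r_K(q)\,\tau B\big)=e^q\vol(K).
\]
\end{definition}

Neither $r_K$ nor $L$ depends on the coordinate system. Here and below $n\ge2$, and $c,C>0$ are absolute constants.

\begin{theorem}\label{thm:lower}
For every convex body $K\subset\R^n$ and every integer $k\ge2$,
\[
\psi_K(k)\ge\min\{1,\ r_K(ck/L^2)\}.
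\]
If $k\ge CL^2$, the same holds with $ck/L$ in place of $ck/L^2$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $K\subset\R^n$ be a convex body and let $U$ be a uniformly random orthogonal matrix. With probability at least $1-1/n$, for all integers $k\ge2$,
\[
\psi_{UK}(k)\le r_K(CkL).
\]
When this bound is below $1$, it is witnessed by the parts of $UK$ in two parallel half-spaces, after a set of relative volume at most $e^{-L}$ is removed from one of them.
\end{theorem}

Informally, in a generic basis, changing $k$ coordinates is worth a Euclidean step of the length that increases the volume of $K$ by a factor $e^k$. Up to the logarithmic rescaling of $k$, no basis is worse than a generic one. In particular we can read off how far apart two large subsets can be.

\begin{corollary}\label{cor:sep}
For a convex body $K$ let $\Lambda_K:=\log\big(\vol(K+\tau B)/\vol(K)\big)$. Then $\sep(K)\le CL(\Lambda_K+L)$. For uniformly random orthogonal $U$, $\sep(UK)\ge c\Lambda_K/L$ with probability at least $1-1/n$.
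\end{corollary}

The theorems reduce examples to volume computations. Call $K$ \emph{isotropic} if $\mu$ has mean zero and identity covariance.

\begin{corollary}\label{cor:examples}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] Every convex body satisfies $\psi_K(k)\ge\min\{1,\ ck\vol(K)/(L^2\tau\vol_{n-1}(\partial K))\}$. For the ball, and for every rotation of the cross-polytope, this is at least $\min\{1,ck/(\sqrt n\log^2n)\}$.
\item[(b)] Every isotropic convex body satisfies $\psi_K(k)\ge\min\{1,\ ck^{3/2}/(n\log^{7/2}n)\}$.
\item[(c)] A randomly rotated cube satisfies $\psi_K(k)\le C(k\log n)^{3/2}/n$ with probability at least $1-1/n$.
\end{enumerate}
\end{corollary}

So the cube, which is optimal when aligned with the axes \cite{F23}, becomes the worst isotropic body, up to logarithms, after a random rotation. The cross-polytope has no bad basis. For $k=2$ and $Q=B$, part (a) gives the order $r/(nR)$ conjectured for balanced sets in \cite{F26}, up to the factor $L^2$.

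The proof of Theorem \ref{thm:lower} has two main steps. First, smoothing $\mu$ by Gaussian noise moves it by a small $\ell_0$ distance, controlled by the parallel volume, even though the noise changes every coordinate. Second, a log-concave measure whose potential has a small gradient satisfies an inequality of Harper's type. Both steps use the fact that $\partial_iw_i$ integrates to zero on lines parallel to $e_i$, which also underlies the dual certificates of \cite{KV}. The second step uses the Brenier map, which was brought to $\ell_0$ isoperimetry in \cite{F26}. Triangular transport maps were applied to Gibbs sampling in \cite{ALZ}.

Section \ref{sec:prelim} fixes notation and collects known results. Sections \ref{sec:upper} and \ref{sec:lower} prove Theorems \ref{thm:upper} and \ref{thm:lower}, and Section \ref{sec:cor} proves the corollaries. Two technical lemmas are proved in the appendix.

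\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ and $\dist$ for the Euclidean norm and distance, $\ell_0(v)$ for the number of nonzero coordinates of $v$, and $\omega_j$ for the volume of the unit ball of $\R^j$. That ball contains a cube of side $2/\sqrt j$, so $\omega_j\ge(2/\sqrt j)^j$. The letter $G$ denotes a standard Gaussian vector in $\R^n$, independent of everything else. Unnumbered constants $c,C$ may change from line to line.

\begin{definition}
For $E\subseteq\R^n$ let $E^{+j}:=\{x\in\R^n:\ell_0(x-y)\le j\text{ for some }y\in E\}$. The \emph{$\ell_0$ boundary} of $E$ is $\lo E:=E^{+1}\setminus E$.
\end{definition}

If $E$ is a countable union of compact sets, which we call a $K_\sigma$ set, then so is $E^{+j}$. For a given probability measure, every Borel set contains a $K_\sigma$ set of the same measure.

All our statements are invariant under translation and dilation. \emph{From now on $K$ has barycenter $0$ and $\tau=1$.} By \cite[Theorem 4.1]{KLS},
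\begin{equation}\label{eq:sandwich}
\kappa^{-1}B\subseteq K\subseteq(n+1)B.
\end{equation}

\begin{definition}
Let $\Lambda(r):=\log(\vol(K+rB)/\vol(K))$, so that $r_K=\Lambda^{-1}$, and let $\beta:=\vol_{n-1}(\partial K)/\vol(K)$.
\end{definition}

Write $\MV$ for the mixed volume \cite{Schneider}. Steiner's formula reads
\begin{equation}\label{eq:steiner}
e^{\Lambda(r)}=\sum_{j=0}^n v_jr^j,\qquad v_j=\binom nj\frac{\MV(K[n-j],B[j])}{\vol(K)},\qquad v_0=1,\quad v_1=\beta.
\end{equation}
By the Brunn--Minkowski inequality $\Lambda$ is concave. Hence $r_K$ is convex, and $r_K(tq)\ge t\,r_K(q)$ for $t\ge1$. Together with \eqref{eq:sandwich} we get
\begin{equation}\label{eq:beta}
\log(1+\beta r)\le\Lambda(r)\le\beta r,\qquad \Lambda(r)\le n\log(1+\kappa r),\qquad \beta\le n\kappa\le e^L.
\end{equation}

A probability measure $\nu$ has \emph{Poincar\'e constant} at most $s^2$ if $\Var_\nu f\le s^2\int|\nabla f|^2d\nu$ for all locally Lipschitz $f$. The Poincar\'e constant is subadditive under convolution, and equals $s^2$ for the law of $sG$. We use two further results.

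\begin{theorem}[{\cite[Theorem 1.1]{BKL}}]\label{thm:kls}
A log-concave probability measure with covariance matrix at most $t^2I$ has Poincar\'e constant at most $Ct^2$.
\end{theorem}

The earlier bound $Ct^2\log n$ of \cite{Klartag} would also suffice, at the price of larger powers of the logarithms.

\begin{lemma}[{\cite[Lemma 5.5]{LoV}}]\label{lem:density}
A log-concave probability density on $\R$ with variance $t^2$ is bounded by $1/t$.
\end{lemma}

\section{Upper bound on $\psi_{UK}(k)$}\label{sec:upper}

We show that in a random basis most points of $K$ admit no long sparse move inside $K$. Let
\[
g(w):=\vol(K\cap(K+w))/\vol(K).
\]
This function is even and log-concave, so it is non-increasing along rays from the origin. The next lemma, proved in the appendix, says that a body with large parallel volume barely overlaps its random translates.

\begin{lemma}\label{lem:overlap}
There is an absolute constant $C_0$ such that for all $q>0$,
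\[
\bE\,g(\sigma G)\le\sqrt{n+1}\;e^{-q/4},\qquad\text{where }\sigma=C_0\,r_K(q)/\sqrt q.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:beta}, $r_K(nL)\ge1$, so we need only consider $k\le n$. Fix such a $k$. For a large absolute constant $C_1$ put
\[
q=C_1kL,\qquad r=r_K(q),\qquad \sigma=C_0r/\sqrt q,\qquad t=4\sigma\sqrt n.
\]
Let $N_k$ be the compact set of $x\in K$ such that $x+U^\top v\in K$ for some $v$ with $\ell_0(v)\le k$ and $|v|=t$. We claim that
\begin{equation}\label{eq:loose}
\bE\,\mu(N_k)\le e^{-3L}.
\end{equation}

If $t>2(n+1)$ then $N_k$ is empty. Otherwise take a $1/(n\kappa)$-net of the sphere of radius $t$ in each $k$-dimensional coordinate subspace. These nets can be chosen to have at most $n^k(1+2tn\kappa)^k\le e^{3kL}$ points in total. Let $K^*=(1+1/n)K$. By \eqref{eq:sandwich}, every $x\in N_k$ has $x+U^\top v\in K^*$ for some net point $v$. For any $w\in\R^n$,
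\[
\mu\{x:x+w\in K^*\}\le\frac{\vol(K^*\cap(K^*-w))}{\vol(K)}\le e\,g(w/2).
\]
For a fixed net point $v$, the vector $U^\top v/2$ is uniform on the sphere of radius $2\sigma\sqrt n$. Since $|G|\le2\sqrt n$ with probability at least $1/2$, we have $\bE g(U^\top v/2)\le2\,\bE g(\sigma G)$. Lemma \ref{lem:overlap} now gives $\bE\mu(N_k)\le2e\sqrt{n+1}\,e^{3kL-q/4}$, which proves \eqref{eq:loose} if $C_1$ is large.

By Markov's inequality, with probability at least $1-ne^{-2L}\ge 1-1/(2n)$ we have $\mu(N_k)\le e^{-L}$ for all $k\le n$. Fix a unit vector $\theta$ in whose direction $\mu$ has variance $1$. By the standard bound on spherical caps, $\|U\theta\|_\infty\le2\sqrt{L/n}$ with probability at least $1-2ne^{-2L}\ge1-1/(2n)$. Assume that both events occur.

Let $m$ be a median of $\langle\theta,\cdot\rangle$ under $\mu$, and set
\[
S_1=\{x\in K\setminus N_k:\langle\theta,x\rangle\le m\},\qquad S_2=\{y\in K:\langle\theta,y\rangle>m+r\}.
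\]
Suppose that $x\in S_1$, $y\in S_2$ and $v=U(y-x)$ has $\ell_0(v)\le k$. Since $K$ is convex and $x\notin N_k$, we have $|v|<t$. Therefore
\[
r<\langle\theta,y-x\rangle=\langle U\theta,v\rangle\le2\sqrt{L/n}\cdot\sqrt k\,t=\frac{8C_0}{\sqrt{C_1}}\,r,
\]
which is false for large $C_1$. So $US_1$ and $US_2$ are $k$-separated.

By \eqref{eq:beta}, $\mu(N_k)\le e^{-L}\le q/\beta\le r$. By Lemma \ref{lem:density} the slab between the two half-spaces also has measure at most $r$. If $r\le1/4$, then both sets have measure at least $1/4$ and $\psi_{UK}(k)\le2r$. If $r>1/4$, then $\psi_{UK}(k)\le1<4r$. In both cases $\psi_{UK}(k)\le4r\le r_K(4q)$.
\end{proof}

\section{Lower bound on $\psi_K(k)$}\label{sec:lower}

\subsection{Proof Strategy}

Between two $k$-separated sets lie $k-1$ disjoint $\ell_0$ boundaries. We can bound each of them from below if the potential of the measure has a small gradient.

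\begin{lemma}\label{lem:harper}
Let $\nu=e^{-V}dx$ be a probability measure, with $V:\R^n\to\R$ convex, whose Poincar\'e constant is at most $s^2$. Suppose that $D>0$ satisfies
\[
\int\exp\big(s^2|\nabla V|^2/D^2\big)\,d\nu\le e.
\]
Then $D\ge\sqrt n$, and every $K_\sigma$ set $E$ with $\frac15\le\nu(E)\le\frac45$ satisfies
\[
\nu(\lo E)\ge\frac{c}{D\log(eD)}.
\]
\end{lemma}

The measure $\mu$ is not of this form, so we replace it by one that is. For large $k$ we can afford a replacement that is far from $\mu$ in total variation, provided that it is close in the $\ell_0$ sense.

\begin{lemma}\label{lem:heat}
Let $q\ge3$ and $r>0$ satisfy $\Lambda(r)\le q$. Put $\sigma=r/(e\sqrt q)$, and let $\nu=e^{-V}dx$ be the law of $X+\sigma G$, where $X\sim\mu$. Then $V$ is convex, and:
\begin{enumerate}
\item[(a)] $\int\exp\big(\sigma^2|\nabla V|^2/(8q)\big)\,d\nu\le e$.
\item[(b)] If $j\ge40q\log q$ is an integer and $E,F\subseteq\R^n$ are $(j+1)$-separated Borel sets, then $\nu(E)+\mu(F)\le1+e^{-q}$.
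\end{enumerate}
\end{lemma}

For small $k$ we use a simpler replacement.

\begin{lemma}\label{lem:inner}
For every $A\ge6$ there is a probability measure $\nu=e^{-V}dx$, with $V$ convex and $20A\beta$-Lipschitz, whose Poincar\'e constant is at most $C$, and such that $\nu(E)\le\frac{20}{19}\mu(E)+3e^{-A}$ for every Borel set $E$.
\end{lemma}

We first deduce the theorem from these lemmas.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $S_1,S_2\subseteq K$ be $k$-separated sets of measure at least $1/4$. If there are none, there is nothing to prove. In particular $k\le n$. We may assume that $S_1$ is a $K_\sigma$ set. Put $S_3=K\setminus(S_1\cup S_2)$ and $E_i=S_1^{+i}$, so that $\lo E_i=E_{i+1}\setminus E_i$. Let $C_2\ge320$ be a large absolute constant.

\emph{Case 1: $k\ge3C_2L^2$.} Put $q=k/(C_2L)$ and $r=\min\{1,r_K(q)\}$. Then $3L\le q\le e^L$, and $r\ge e^{-L}$ by \eqref{eq:beta}. Let $\nu$ and $\sigma$ be as in Lemma \ref{lem:heat}. Since $\sigma\le1$, Theorem \ref{thm:kls} shows that $\nu$ has Poincar\'e constant at most $s^2$ for an absolute constant $s$. By Lemma \ref{lem:heat}(a), Lemma \ref{lem:harper} applies with
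\[
D=s\sqrt{8q}/\sigma\le Cq/r,\qquad \log(eD)\le CL.
\]

Let $j=\lfloor k/4\rfloor\ge k/8\ge40q\log q$. The three pairs
\[
(\R^n\setminus E_j,\ S_1),\qquad(E_{k-j-1},\ S_2),\qquad(E_{k-j-1}\setminus E_j,\ S_1\cup S_2)
\]
are $(j+1)$-separated. Since $e^{-q}\le1/20$, Lemma \ref{lem:heat}(b) gives
\[
\nu(E_j)\ge\tfrac15,\qquad\nu(E_{k-j-1})\le\tfrac45,\qquad\nu(E_{k-j-1}\setminus E_j)\le\mu(S_3)+e^{-q}.
\]
Apply Lemma \ref{lem:harper} to $E_j,\dots,E_{k-j-2}$. These are $k-2j-1\ge k/4$ sets, and their boundaries partition $E_{k-j-1}\setminus E_j$. With $c$ independent of $C_2$, and using $e^{-q}\le r$, we get
\[
\mu(S_3)\ge\frac k4\cdot\frac{cr}{qL}-e^{-q}\ge\Big(\frac{cC_2}4-1\Big)r\ge r
\]
once $C_2$ is large. This proves both claims of the theorem in this case.

\emph{Case 2: $k<3C_2L^2$.} Take $\nu$ from Lemma \ref{lem:inner} with $A=C_3L$, where $C_3\ge6$. For $0\le i\le k-1$, both $E_i$ and its complement have $\mu$-measure at most $3/4$, hence $\nu$-measure at most $4/5$. Lemma \ref{lem:harper} applies with $D=CA\beta$, and $\log(eD)\le CA$. Since $(E_{k-1}\setminus E_0)\cap K\subseteq S_3$,
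\[
\tfrac{20}{19}\mu(S_3)+3e^{-A}\ge\sum_{i=0}^{k-2}\nu(\lo E_i)\ge\frac{c(k-1)}{\beta A^2}.
\]
As $\beta\le e^L$, for large $C_3$ the term $3e^{-A}$ is at most half of the right side. Hence $\mu(S_3)\ge ck/(\beta L^2)$. By \eqref{eq:beta}, $r_K(q)\le(e^q-1)/\beta\le2q/\beta$ for $q\le1$. Taking $q=c'k/L^2$ for a small absolute constant $c'$ gives $\mu(S_3)\ge r_K(c'k/L^2)$.
\end{proof}

Lemmas \ref{lem:harper} and \ref{lem:heat} both rest on the following substitute for the divergence theorem.

\begin{lemma}\label{lem:flux}
Let $w\in L^1(\R^n;\R^n)$ and let $a_1,\dots,a_n\in L^1(\R^n)$ be non-negative. Suppose that $\partial_iw_i\ge-a_i$ in the sense of distributions. Then each $\partial_iw_i$ is a finite signed measure, and for every $K_\sigma$ set $E$,
\[
(\dv w)(E)\le\int_{\lo E}\sum_{i=1}^na_i\,dx.
\]
\end{lemma}

\begin{proof}
Put $m_i=\partial_iw_i$. The distribution $m_i+a_i$ is non-negative, so it is a measure. Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, compactly supported and equal to $1$ on $B$. If $\phi$ is bounded, smooth and independent of $x_i$, then
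\[
\int\phi\chi_R\,dm_i=-\int\phi\,w_i\,\partial_i\chi_R\,dx\longrightarrow0\qquad(R\to\infty).
\]
Taking $\phi=1$ shows that $m_i$ is finite. Taking general $\phi$ then shows that the projection of $m_i$ along $e_i$ is the zero measure. So $m_i(E+\R e_i)=0$. The set $(E+\R e_i)\setminus E$ lies in $\lo E$, and therefore
\[
m_i(E)=-m_i\big((E+\R e_i)\setminus E\big)\le\int_{\lo E}a_i\,dx.
\]
Summing over $i$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:harper}: Transport}

Let $X\sim\nu$. By Jensen's inequality $s^2\bE|\nabla V(X)|^2\le D^2$, and by the Poincar\'e inequality $\bE|X-\bE X|^2\le ns^2$. Integration by parts gives $n=\bE\langle X-\bE X,\nabla V(X)\rangle\le\sqrt nD$. Thus $D\ge\sqrt n$.

Write $\Sigma=\lo E$, $\delta=\nu(\Sigma)$ and $\eta(t)=t\log(e/t)$. For any probability measure $\pi$, Jensen's inequality on $\Sigma$ shows that
\begin{equation}\label{eq:jensen}
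\int e^Zd\pi\le e\quad\Longrightarrow\quad\int_\Sigma Z\,d\pi\le\eta(\pi(\Sigma)).
\end{equation}

\emph{Step 1: localization.} This step is a standard form of Eldan's localization \cite{Eldan,Klartag}. Let $Y=X+sG$, and let $\nu_y=e^{-V_y}dx$ be the law of $X$ given $Y=y$. Up to an additive constant, $V_y(x)=V(x)+|x-y|^2/(2s^2)$. Put $\alpha(y)=\nu_y(E)$. Then $\nabla\alpha(y)=s^{-2}\Cov_{\nu_y}(1_E,x)$. The covariance matrix of $\nu_y$ is at most $s^2I$ by the Brascamp--Lieb inequality \cite{BL}, so $|\nabla\alpha|^2\le s^{-2}\alpha(1-\alpha)$. The law of $Y$ has Poincar\'e constant at most $2s^2$. Hence
\begin{equation}\label{eq:local}
\tfrac4{25}\le\nu(E)(1-\nu(E))=\bE[\alpha(Y)(1-\alpha(Y))]+\Var\alpha(Y)\le3\,\bE[\alpha(Y)(1-\alpha(Y))].
\end{equation}

\emph{Step 2: the Brenier map.} Fix $y$, abbreviate $\alpha=\alpha(y)$, and let $h=1+(1_E-\alpha)/2\in[\frac12,\frac32]$. Let $T=\nabla\varphi$, with $\varphi:\R^n\to\R$ convex, be the Brenier map from $h\nu_y$ to $\nu_y$. Put $u(x)=T(x)-x$. Let $H$ be the almost everywhere defined Hessian of $\varphi$, with eigenvalues $\lambda_1,\dots,\lambda_n$. By \cite{McCann}, almost everywhere
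\begin{equation}\label{eq:MA}
h\,e^{-V_y}=e^{-V_y\circ T}\det H.
\end{equation}
We draw two consequences. First, as in \cite{CE}, the convexity of $V_y$ and the bound $\log\lambda\le\lambda-1$ give
\begin{equation}\label{eq:tangent}
\log h\le\tr(H-I)-\langle u,\nabla V_y\rangle.
\end{equation}

Second, we keep the deficit in the transport proof of the Pr\'ekopa--Leindler inequality. The map $M(x)=(x+T(x))/2$ is the gradient of a strictly convex function, so a change of variables \cite{McCann} gives $\int e^{-V_y\circ M}\det\frac{I+H}2\,dx\le1$. Strong convexity gives $V_y\circ M\le\frac12(V_y+V_y\circ T)-|u|^2/(8s^2)$. Combining these with \eqref{eq:MA},
\[
\int\sqrt h\;e^{|u|^2/(8s^2)}\prod_{i=1}^n\frac{1+\lambda_i}{2\sqrt{\lambda_i}}\,d\nu_y\le1.
\]
Now $\frac{1+\lambda}{2\sqrt\lambda}=\big(1-(\frac{1-\lambda}{1+\lambda})^2\big)^{-1/2}\ge\exp((1-\lambda)_+^2/8)$. Therefore
\begin{equation}\label{eq:zeta}
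\int e^{\zeta^2/8}\,d\nu_y\le\sqrt2,\qquad\text{where }\ \zeta:=\Big(\frac{|u|^2}{s^2}+\sum_{i=1}^n(1-\lambda_i)_+^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: the boundary.} Let $w=e^{-V_y}u$. The singular part of the distributional Hessian of $\varphi$ is positive semidefinite, and $e^{-V_y}$ is locally Lipschitz. So, as distributions,
\[
\partial_iw_i\ge(H_{ii}-1-u_i\,\partial_iV_y)\,e^{-V_y}.
\]
By \eqref{eq:tangent} this gives $\dv w\ge e^{-V_y}\log h$. It also gives $\partial_iw_i\ge-a_i$, where $a_i=\big((1-H_{ii})_++|u_i\,\partial_iV_y|\big)e^{-V_y}$. Since $\sum_i(1-H_{ii})_+\le\sum_i(1-\lambda_i)_+\le\sqrt n\,\zeta$, we have
\[
\sum_ia_i\le\zeta\,R_y\,e^{-V_y},\qquad\text{where }R_y:=\sqrt n+s|\nabla V_y|.
\]
Both $\zeta$ and $R_y$ lie in $L^2(\nu_y)$, so Lemma \ref{lem:flux} applies. On $E$ we have $\log h\ge(1-\alpha)/4$. Hence
\[
\alpha(1-\alpha)\le4\int_\Sigma\zeta R_y\,d\nu_y
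\le2D\int_\Sigma\zeta^2d\nu_y+\frac2D\int_\Sigma R_y^2\,d\nu_y
\le16D\,\eta(\nu_y(\Sigma))+\frac2D\int_\Sigma R_y^2\,d\nu_y,
\]
where the last step uses \eqref{eq:jensen} and \eqref{eq:zeta}.

The final expression does not involve $T$, and we average it over $y=Y$. By concavity, $\bE\,\eta(\nu_Y(\Sigma))\le\eta(\delta)$. Also $R_Y(X)\le\sqrt n+|G|+s|\nabla V(X)|$, and $G$ is independent of $X$. By \eqref{eq:jensen} and $n\le D^2$,
\[
\bE\big[1_\Sigma(X)R_Y(X)^2\big]\le3\big(2n\delta+D^2\eta(\delta)\big)\le9D^2\eta(\delta).
\]
With \eqref{eq:local} this yields $\eta(\delta)\ge c/D$. Since $\eta(\delta)\le2\sqrt\delta$, it follows that $\log(e/\delta)\le C\log(eD)$, and so $\delta\ge c/(D\log(eD))$. \qed

\subsection{Proof of Lemma \ref{lem:heat}: The Heat Flow}

For $\sigma>0$ let $\mu_\sigma=\rho_\sigma\,dx=e^{-V_\sigma}dx$ be the law of $X+\sigma G$, where $X\sim\mu$. The function $V_\sigma$ is smooth, and it is convex by Pr\'ekopa's theorem. Put $\xi_\sigma=\sigma^2\Delta V_\sigma$ and
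\[
W(\sigma):=\frac1{\vol(K)}\int_{\R^n}e^{-\dist(y,K)^2/(2\sigma^2)}\,dy.
\]
This is a rescaling of Hadwiger's integral for the Wills functional \cite{Hadwiger}. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:wills}
For all $\sigma>0$, all $a\ge1$ and all Borel sets $E$,
\[
|\mu_\sigma(E)-\mu(E)|\le W(\sigma)-1,\qquad
\int e^{3\sigma^2|\nabla V_\sigma|^2/8}d\mu_\sigma\le W(2\sigma),\qquad
\int a^{\xi_\sigma}d\mu_\sigma\le W(a\sigma).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:heat}]
If $Z$ is a standard exponential variable, then $W(t)=\bE\exp\Lambda(t\sqrt{2Z})$. By \eqref{eq:steiner}, $W$ is therefore a polynomial with non-negative coefficients and constant term $1$. Concavity gives $\Lambda(t)\le q+qt/r$ for all $t\ge0$. As $e\sigma=r/\sqrt q$,
\begin{equation}\label{eq:W}
W(e\sigma)\le e^q\,\bE e^{\sqrt{2qZ}}\le e^{2q}\,\bE e^{Z/2}=2e^{2q}\le e^{3q}.
\end{equation}
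Part (a) follows from \eqref{eq:W}, the second inequality of Lemma \ref{lem:wills}, and Jensen's inequality for the power $1/(3q)$.

For part (b) we may assume that $E$ is a $K_\sigma$ set. Let $\sigma_t=\sigma e^{-t}$, $b_i(t)=\mu_{\sigma_t}(E^{+i})$ and $\vartheta(t)=5q/(1+t)$. Take $a=e^{1+t}$ in Lemma \ref{lem:wills}. Since $z_+\le a^z$ for all real $z$,
\[
\int(\xi_{\sigma_t}-\vartheta(t))_+\,d\mu_{\sigma_t}\le a^{-\vartheta(t)}W(e\sigma)\le e^{-2q}.
\]
The heat equation says that $-\partial_t\rho_{\sigma_t}=\sigma_t^2\Delta\rho_{\sigma_t}$. For each coordinate $l$ we have $\partial_{ll}\rho_{\sigma_t}\ge-\rho_{\sigma_t}\partial_{ll}V_{\sigma_t}$, and $\partial_{ll}V_{\sigma_t}\ge0$. So Lemma \ref{lem:flux}, applied to $w=\nabla\rho_{\sigma_t}$, gives
\begin{equation}\label{eq:ode}
-b_i'(t)\le\int_{\lo(E^{+i})}\xi_{\sigma_t}\,d\mu_{\sigma_t}\le\vartheta(t)\big(b_{i+1}(t)-b_i(t)\big)+e^{-2q}.
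\end{equation}

Let $N_t$ be a Poisson variable with mean $\int_0^t\vartheta=5q\log(1+t)$. The $b_i$ coincide for $i\ge n$, so we may differentiate term by term. By \eqref{eq:ode},
\[
\frac d{dt}\,\bE\,b_{N_t}(t)=\bE\big[b'_{N_t}(t)+\vartheta(t)\big(b_{N_t+1}(t)-b_{N_t}(t)\big)\big]\ge-e^{-2q}.
\]
Integrating over $[0,5q]$, and using that $b_i$ is non-decreasing in $i$, we get
\[
\nu(E)=b_0(0)\le b_j(5q)+\bP(N_{5q}>j)+5qe^{-2q}.
\]

The mean $\lambda=5q\log(1+5q)$ of $N_{5q}$ satisfies $3\lambda\le40q\log q\le j$, because $q\ge3$. Hence $\bP(N_{5q}>j)\le e^{(e-1)\lambda-j}\le e^{-\lambda}\le e^{-2q}$. The form of the polynomial $W$ gives $W(\sigma_{5q})-1\le e^{-5q}W(\sigma)\le e^{-2q}$, so $b_j(5q)\le\mu(E^{+j})+e^{-2q}$ by Lemma \ref{lem:wills}. Altogether
\[
\nu(E)\le\mu(E^{+j})+(5q+2)e^{-2q}\le\mu(E^{+j})+e^{-q}.
\]
Since $E^{+j}$ is disjoint from $F$, part (b) follows.
\end{proof}

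\subsection{Proof of Lemma \ref{lem:inner}}

Let $t=1/(20\beta)$ and $K'=\{x:x+tB\subseteq K\}$. Convex subsets of $K$ have no more surface area than $K$, so the coarea formula gives $\vol(K')\ge(1-t\beta)\vol(K)=\frac{19}{20}\vol(K)$. Put $\lambda=A/t=20A\beta$, and let $\nu$ have density proportional to $e^{-\lambda\dist(x,K')}$. The normalizing constant is at least $\vol(K')$.

Points outside $K$ are at distance more than $t$ from $K'$. For $z\ge t$ we have $K'+zB\subseteq K+(z-t)B$. So by \eqref{eq:beta},
\[
\int_{\R^n\setminus K}e^{-\lambda\dist(x,K')}dx\le\vol(K)\int_t^\infty\lambda e^{-\lambda z+\beta(z-t)}dz\le2e^{-A}\vol(K).
\]
This proves $\nu(E)\le\frac{20}{19}\mu(E)+3e^{-A}$.

For a unit vector $\theta$, Chebyshev's inequality gives $\mu\{|\langle\theta,x\rangle|>2\}\le1/4$. Hence $\nu\{|\langle\theta,x\rangle|\le2\}\ge1/2$. By Lemma \ref{lem:density}, $\langle\theta,x\rangle$ has variance at most $64$ under $\nu$. Theorem \ref{thm:kls} now bounds the Poincar\'e constant. \qed

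\section{Separation Distances and Examples}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
Note that $r_K(\Lambda_K)=1$, and that $\psi_K(k)<1$ exactly when $k\le\sep(K)$. If $k\ge CL(\Lambda_K+L)$, the second claim of Theorem \ref{thm:lower} gives $\psi_K(k)=1$. On the event of Theorem \ref{thm:upper}, $\psi_{UK}(k)<1$ for all $k\ge2$ with $CkL<\Lambda_K$. Since $\sep(UK)\ge1$ always, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(a) Use Theorem \ref{thm:lower} and $r_K(q)\ge q/\beta$. The isotropic ball and the isotropic cross-polytope contain $c\sqrt nB$, so for them $\beta\le C\sqrt n$.

(b) Let $K_0=K\cap(-K)$ and $m=\bE\|G\|_{K_0}\le2\,\bE\|G\|_K$, where $\|\cdot\|_K$ is the gauge of $K$. The estimate of Bizeul and Klartag \cite[Corollary 1.7]{BK}, combined with Theorem \ref{thm:kls}, says that $\bE\|G\|_K\le C\sqrt{\log n}$ for isotropic $K$.

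Let $\sigma>0$ and $\varepsilon=2\sigma m$, so that $\bP(\sigma G\in\varepsilon K_0)\ge1/2$. Given $y$, let $x$ be the point of $K$ nearest to $y$. Since $K_0$ is symmetric,
\[
\bP\big(y+\sigma G\in(1+\varepsilon)K\big)\ge\bP(\sigma G\in x-y+\varepsilon K_0)\ge\tfrac12e^{-|x-y|^2/(2\sigma^2)}.
\]
Integrating over $y$ gives $W(\sigma)\le2(1+\varepsilon)^n\le2e^{2nm\sigma}$. The definition of $W$ gives $\Lambda(r)\le r^2/(2\sigma^2)+\log W(\sigma)$. Choosing $\sigma^3=r^2/(nm)$, we obtain
\[
\Lambda(r)\le\log2+3(nmr)^{2/3}.
\]
So $r_K(q)\ge cq^{3/2}/(n\sqrt{\log n})$ for $q\ge1$. The same holds for $q\le1$, because $r_K(q)\ge q/\beta\ge q/n$. Now apply Theorem \ref{thm:lower}.

(c) For the isotropic cube $[-\sqrt3,\sqrt3]^n$ and $1\le j\le n$,
\[
v_j=\binom nj\frac{\omega_j}{(2\sqrt3)^j}\ge\Big(\frac n{\sqrt3\,j^{3/2}}\Big)^j.
\]
By \eqref{eq:steiner}, $r_K(j)\le5j^{3/2}/n$. Apply Theorem \ref{thm:upper} with $j=\lceil CkL\rceil$. If this $j$ exceeds $n$, the claim is trivial.
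\end{proof}

\section{Closing remarks and future directions}

For a convex body in general position, balanced $\ell_0$ isoperimetry reduces, up to a logarithmic rescaling of the distance, to the Steiner polynomial and the norm of the covariance matrix. We leave three questions open.
\begin{enumerate}
\item Special bases can be much better than generic ones, as the cube shows. Is there a formula for $\psi_K(k)$ in an arbitrary fixed basis that holds for all $k$?
\item Our theorems concern balanced sets. Very small sets can sit in corners of $K$ that have little effect on its parallel volume. What replaces $r_K$ for them?
\item Can the dependence on $\log\kappa$ be removed by using the ratios $v_{k-1}/v_k$ of Steiner coefficients in place of $r_K(k)$?
\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:overlap}}

Let $r=r_K(q)$. By \eqref{eq:steiner} there is a $j$ with $v_jr^j\ge e^q/(n+1)$. If $j=0$ the claimed bound is at least $1$, so assume $j\ge1$. Let $\Gamma$ be the $n\times j$ matrix with independent standard Gaussian columns $G_1,\dots,G_j$. Let $H$ be its range, and let $P$ be the orthogonal projection of $K$ onto $H^\perp$. Define
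\[
F:=\sqrt{\det(\Gamma^\top\Gamma)}\;\frac{\vol_{n-j}(P)}{\vol(K)}
=\frac{n!}{(n-j)!}\,\frac{\MV(K[n-j],[0,G_1],\dots,[0,G_j])}{\vol(K)},
\]
where $\vol_0(P)=1$. The second equality is the projection formula for mixed volumes \cite[Section 5.3]{Schneider}.

\emph{Moments of $F$.} The expected support function of $[0,G_i]$ is that of $(2\pi)^{-1/2}B$. By the multilinearity of mixed volumes,
\[
\bE F=j!\,(2\pi)^{-j/2}v_j.
\]
Mixed volumes are also monotone and translation invariant, so $F$ is a seminorm in each $G_i$ separately. The same is true of its expectation over any of the other columns. Lata{\l}a \cite{Latala} proved that every nonzero seminorm satisfies $\bP(\|G\|\le t\,\bE\|G\|)\le Ct$ for $t>0$. Hence $\bE\|G\|^{-1/2}\le C(\bE\|G\|)^{-1/2}$. Applying this to $G_j,G_{j-1},\dots,G_1$ in turn gives
\begin{equation}\label{eq:negative}
\bE F^{-1/2}\le C^j(\bE F)^{-1/2}.
\end{equation}

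\emph{The integral of $g$ over $H$.} By Brunn's theorem, $\phi(z)=\vol_j(K\cap(z+H))^{1/j}$ is concave on $P$. Berwald's inequality \cite{Berwald} says that, for a non-negative concave function on a $d$-dimensional convex body $P$, the quantity $\big(\binom{d+p}d\frac1{\vol_d(P)}\int_P\phi^p\big)^{1/p}$ is non-increasing in $p>0$. Take $d=n-j$ and compare $p=j$ with $p=2j$. Since $\int_P\phi^j=\vol(K)$ and $\binom{d+j}d^2/\binom{d+2j}d\le\binom{2j}j\le4^j$, we obtain
\[
\int_Hg=\frac1{\vol(K)}\int_P\phi^{2j}\le4^j\frac{\vol(K)}{\vol_{n-j}(P)}.
\]
For $j=n$ this bound is immediate. Equivalently, $\int_{\R^j}g(\sigma\Gamma z)\,dz\le4^j/(\sigma^jF)$.

\emph{Conclusion.} Let $J$ be the average of $g(\sigma\Gamma z)$ over $z$ in the unit ball of $\R^j$. For each such $z$ the vector $\Gamma z$ has the law of $|z|G$, so $\bE g(\sigma G)\le\bE J$. Since $J\le1$,
\[
J\le\sqrt J\le\Big(\frac{4^j}{\omega_j\sigma^jF}\Big)^{1/2}.
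\]
Use \eqref{eq:negative} and $\omega_j\,j!\ge(2\sqrt j/e)^j$. For an absolute constant $C_0$ and every $\sigma>0$ we get
\[
\big(\bE g(\sigma G)\big)^2\le\frac1{v_j}\Big(\frac{C_0}{\sigma\sqrt j}\Big)^j.
\]
For $\sigma=C_0r/\sqrt q$ the right side equals $(q/j)^{j/2}/(v_jr^j)$, which is at most $e^{q/2}(n+1)e^{-q}$. \qed

\subsection{Proof of Lemma \ref{lem:wills}}

Write $V=V_\sigma$, and let $\gamma$ be the density of $\sigma G$. Given $X+\sigma G=y$, the vector $X$ has density
\[
p_y(x)=\frac{1_K(x)\,\gamma(x-y)}{\vol(K)\rho_\sigma(y)}.
\]
Let $b=b(y)\in K$ be its mean. Differentiating under the integral sign gives
\[
\sigma^2\nabla V(y)=y-b,\qquad \sigma^2\nabla^2V(y)=I-\sigma^{-2}\Cov(p_y).
\]
As $V$ is convex, the eigenvalues of $\sigma^2\nabla^2V$ lie in $[0,1]$. Relative entropy is non-negative, so
\[
0\le\int p_y(x)\log\frac{p_y(x)}{\gamma(x-b)}\,dx=-\log\big(\vol(K)\rho_\sigma(y)\big)-\frac{|y-b|^2}{2\sigma^2}.
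\]
That is,
\begin{equation}\label{eq:key}
\vol(K)\,\rho_\sigma(y)\le e^{-|y-b|^2/(2\sigma^2)}.
\end{equation}

Since $|y-b|\ge\dist(y,K)$, the densities of $\mu_\sigma$ and $\mu$ are both at most $e^{-\dist(y,K)^2/(2\sigma^2)}/\vol(K)$. Their total variation distance is the integral of their maximum minus $1$. This proves the first inequality.

For the second, multiply \eqref{eq:key} by $e^{3\sigma^2|\nabla V|^2/8}=e^{3|y-b|^2/(8\sigma^2)}$. The right side becomes at most $e^{-\dist(y,K)^2/(8\sigma^2)}$, and we integrate.

For the third, let $\Phi(y)=y+(a-1)\sigma^2\nabla V(y)=b+a(y-b)$. This map is smooth, and it is injective because it is the gradient of a strictly convex function. For $\lambda\in[0,1]$ we have $1+(a-1)\lambda\ge a^\lambda$, so $\det\nabla\Phi\ge a^{\xi_\sigma}$. Also $\dist(\Phi(y),K)\le a|y-b|$. By \eqref{eq:key} and a change of variables,
\[
\int a^{\xi_\sigma}\rho_\sigma\,dy\le\frac1{\vol(K)}\int e^{-\dist(\Phi(y),K)^2/(2a^2\sigma^2)}\det\nabla\Phi(y)\,dy\le W(a\sigma).
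\]
This completes the proof. \qed

\end{document}
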